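\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\z}{\mathfrak{z}}
\DeclareMathOperator{\fd}{fd}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Injectivity and flatness of distribution modules\\ on nilpotent Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
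\maketitle

\begin{abstract}
Let $G$ be a simply connected nilpotent Lie group, $\A$ its ring of left-invariant differential operators, and $2d$ the largest dimension of a coadjoint orbit. We show that the $\A$-modules $\D'$ and $\E$ over $G$ have injective dimension at least $d$, and that $\D$ and $\E'$ have flat dimension at least $d-1$. These bounds are equalities when the Lie algebra of $G$ is nonabelian and either is of step two or has an abelian subalgebra of codimension $d$. For every simply connected nilpotent $G$, the modules $\D$ and $\E'$ are flat if and only if $d\leq 1$, while their duals are injective only if $d=0$. In particular, the loss of one degree in Bourl\`es' theorem on the dual of a flat module occurs on the Heisenberg groups, and it does so at every flat dimension.
\end{abstract}

\sloppy

\section{Introduction}

On $\R^n$, by the work of Ehrenpreis, Malgrange and Palamodov \cite{Ehr}, \cite{Pal}, the operators with constant coefficients make $\D$ and $\E'$ into flat modules, and $\D'$ and $\E$ into injective ones. Bourl\`es \cite{Bou} related the two properties over any Noetherian domain $\A$ which is a real or complex algebra. He calls a dual pair $(E,E')$ of semitopological modules $(\mathcal K)$ when a matrix over $\A$ has closed image on $E$ exactly if it has closed image on $E'$. For such a pair, injectivity of $E'$ implies flatness of $E$, and flatness of $E$ implies that $E'$ is ``$1$-injective'', i.e., has injective dimension at most $1$ (\cite{Bou}, Theorem 11). Duals of flat modules are also discussed by Shankar \cite{Sha}.

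Growth conditions easily produce a flat module whose dual is not injective, for instance the intersection of the Sobolev spaces $H^s(\R)$ over $\C[\partial]$. We ask how far apart the two properties are for the classical pairs $(\D,\D')$ and $(\E',\E)$ themselves, when $\R^n$ is replaced by a simply connected nilpotent Lie group and $\A$ becomes noncommutative. Let $2d$ be the largest dimension of a coadjoint orbit. Theorem \ref{main} states that the injective dimension is at least $d$ and the flat dimension at least $d-1$, with equality for the nonabelian groups of step two and for those with a connected abelian subgroup of codimension $d\geq1$. It also determines all the simply connected nilpotent groups for which flatness holds: they are those with $d\leq1$.

That injectivity fails on the nonabelian groups is known from the unsolvable operators of Lewy \cite{Lew}, H\"ormander \cite{Hor60}, and Cerezo and Rouvi\`ere \cite{CeR}. On the Heisenberg groups, our lower bound for the injective dimension is the failure of the Poincar\'e lemma for $\bar\partial_b$ \cite{AFN}. To obtain it in general we use H\"ormander's method, with approximate solutions built from families of representations, an idea used for a single operator by Corwin and Rothschild \cite{CoR}. The upper bounds concern all left-invariant systems, without any hypothesis on their characteristics. To our knowledge, the flatness statement is new even for the three-dimensional Heisenberg group. Taylor proved a different property, that $\E'$ is \emph{stably flat} over $\A$ on every contractible Lie group (see \cite{Pir}).

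\section{Preliminaries}

\begin{notation}
Throughout, $G$ is a connected, simply connected nilpotent real Lie group of dimension $n$, with Lie algebra $\g$ and unit $e$. The Noetherian domain $\A=U(\g_\C)$ is its ring of left-invariant differential operators, and $2d$ is the largest rank of the forms $\xi([\cdot,\cdot])$, $\xi\in\g^*$. The pair $(E,E')$ is either $(\D(G),\D'(G))$ or $(\E'(G),\E(G))$.
\end{notation}

Differential operators act on the left on $E'$, and on the right on $E$ by $\langle ua,\varphi\rangle=\langle u,a\varphi\rangle$. Functions are identified with distributions by means of Haar measure, so that $uX=-Xu$ for $X\in\g$. The pair $(\E'(G),\E(G))$ is $(\mathcal K)$ over $\A$ (\cite{Bou}, Remark 9(3)). We write $\fd$ and $\id$ for the flat and injective dimensions, taken over $\A$ unless another ring is indicated.

\begin{example}\label{ex}
The Heisenberg group of dimension $2m+1$ is of step two and has $d=m$. The group of unipotent upper triangular $m\times m$ matrices is of step $m-1$. Its generic coadjoint orbits have codimension $\lfloor m/2\rfloor$, so that $d=\lfloor(m-1)^2/4\rfloor$. The upper right block of size $\lceil m/2\rceil\times\lfloor m/2\rfloor$ is an abelian subalgebra of codimension $d$.
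\end{example}

Once global coordinates $x\in\R^n$ are chosen on $G$, the ring $\A_0=\C[\partial_1,\dots,\partial_n]$ also acts on $E$ and $E'$, and $u\in E$ has a Laplace transform $\hat u(\zeta)=\langle u,e^{\zeta\cdot x}\rangle$. We say that a function on a subset of $\C^n$ has \emph{$E$-growth} if there is a $T$ such that it is
\[
O\big((1+|\zeta|)^Ne^{T|\re\zeta|}\big)
\]
for some $N\in\mathbb Z$ when $E=\E'$, and for every $N\in\mathbb Z$ when $E=\D$. The complex zero set of an ideal $J$ is written $V(J)$, and the $r$th Weyl algebra over a field $K$ is written $\W_r(K)$. We use the following known results.

\begin{lemma}\label{known}
(i) Over $\A_0$, the module $E$ is flat and $E'$ is injective.\newline
(ii) If $J\subset\A_0$ is a prime ideal, then $u\mapsto\hat u|_{V(J)}$ identifies $E/EJ$ with the space of holomorphic functions of $E$-growth on $V(J)$. (Statements (i) and (ii) belong to the fundamental principle; see \cite{Ehr}, Chaps. IV--VI, and \cite{Pal}.)\newline
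(iii) If $h$ is entire and the polynomial $p$ is monic in $\zeta_j$, then $|h(\zeta)|\leq\max_{|\sigma|=1}|(ph)(\zeta+\sigma e_j)|$ (Malgrange's inequality).\newline
(iv) In characteristic zero, $\W_r(K)$ has global dimension $r$ (\cite{Bjo}, Chap. 2).\newline
(v) If a finitely generated $\A$-module $N$ has Gelfand--Kirillov dimension at most $n-k$, then $\Ext^i_\A(N,\A)=0$ for $i<k$ (\cite{Bjo}, Chap. 2).\newline
(vi) The flat or injective dimension of a module over a ring of differential polynomials $B[X;\delta]$ exceeds its dimension over $B$ by at most $1$. (This follows from the exact sequence of \cite{MR}, 7.5.2.)
\end{lemma}

Over a Noetherian domain of global dimension $r\geq1$, a torsion-free module has flat dimension at most $r-1$. Indeed, it embeds in a vector space over the skew field of fractions, which is a flat module. The next lemma, a standard Noetherian induction, will reduce the upper bounds to this remark and to (iv).

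\begin{lemma}\label{fibre}
Let $B$ be a Noetherian ring, $F$ a right $B$-module and $F'$ a left $B$-module.\newline
(1) If $\fd_BF>r$, there are a finitely generated left module $M$ and an integer $i>r$ such that $\Tor_i^B(F,M)\neq0$ and every nonzero endomorphism of $M$ is injective on $M$ and on $\Tor^B_i(F,M)$. If $\id_BF'>r$, the same holds with $\Ext^i_B(M,F')$.\newline
(2) Let $R$ be a central Noetherian subring over which $B$ is flat. For a prime $\p\subset R$ with residue field $K$, put
\[
B(\p)=B\otimes_RK,\quad F(\p)=F\otimes_RK,\quad F'(\p)=\Hom_R(R/\p,F')\otimes_RK.
\]
If $F$ is flat over $R$, then $\fd_BF\leq\sup_\p\fd_{B(\p)}F(\p)$. If $F'$ is injective over $R$, then $\id_BF'\leq\sup_\p\id_{B(\p)}F'(\p)$.
\end{lemma}

\begin{proof}
(1) Call a finitely generated module $M$ bad if $\Tor_i(F,M)\neq0$ for some $i>r$. There is a bad $M$ with no bad proper quotient. Let $s\neq0$ be an endomorphism of $M$. Then $M/sM$ is not bad. If $s$ were not injective, $sM$ would not be bad either, and neither would $M$. So $s$ is injective, and $\Tor_{i+1}(F,M/sM)=0$ shows that it is injective on $\Tor_i(F,M)$. For $F'$, argue in the same way and use $\Ext^i(M/sM,F')=0$.

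(2) Take $M$ as in (1). Its annihilator $\p$ in $R$ is prime. If $F$ is flat over $R$, then $\Tor^B_j(F,B/\p B)=\Tor_j^R(F,R/\p)=0$ for $j>0$, whence
\[
\Tor_i^B(F,M)=\Tor_i^{B/\p B}(F/F\p,M).
\]
By (1), this group embeds in its localization $\Tor_i^{B(\p)}(F(\p),M_\p)$. Likewise, if $F'$ is injective over $R$, then $\Ext^i_B(M,F')=\Ext^i_{B/\p B}(M,\Hom_R(R/\p,F'))$ embeds in $\Ext^i_{B(\p)}(M_\p,F'(\p))$.
\end{proof}

\section{Injective dimension vs. flat dimension}

We begin with the lower bounds. They come from a system of codimension at least $d$ which has approximate solutions concentrated at a point. Below, $\|\cdot\|_k$ is the Sobolev norm of order $k$ in exponential coordinates.

\begin{lemma}\label{modes}
Assume $d\geq1$. There is a right ideal $J=b_1\A+\dots+b_l\A$ such that:\newline
(i) $\A/J$ has Gelfand--Kirillov dimension at most $n-d$;\newline
(ii) every neighborhood of $e$ contains a compact set $\Gamma$ supporting smooth functions $u_\nu$ $(\nu\geq1)$ with $\|u_\nu\|_{-\nu}=\nu$ and $\|u_\nu b_j\|_\nu\leq1/\nu$ for all $j$.
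\end{lemma}

\begin{proof}
Fix a central $Z\neq0$ in $\g$, and $\xi_0\in\g^*$ with $\xi_0(Z)=1$ and with an orbit of dimension $2d$. Inside the hyperplane $\xi(Z)=1$, which contains this orbit, choose an affine subspace $\Sigma$ of dimension $n-2d-1$ transverse to the orbit at $\xi_0$. For generic $\xi\in\Sigma$, the form $\xi([\cdot,\cdot])$ has rank $2d$, and its radical $\g_\xi$ satisfies
\begin{equation}\label{transverse}
\g_\xi\cap\Sigma^\perp=0,
\end{equation}
where $\Sigma^\perp$ consists of the vectors annihilated by all points of $\Sigma$.

Choose a polarization at the generic point of $\Sigma$ and a weak Malcev basis passing through it (\cite{CG}, \S\S1.1--1.3; these constructions are valid over the field $\R(\Sigma)$). For $\xi$ in a nonempty Zariski open set $\Sigma_0=\{s\neq0\}$, on which (\ref{transverse}) holds, we obtain a subalgebra $\mathfrak h_\xi$ of codimension $d$ with $\xi([\mathfrak h_\xi,\mathfrak h_\xi])=0$, and vectors $X_1,\dots,X_d$ depending on $\xi$, such that
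\[
(h,x)\mapsto h\gamma_\xi(x),\qquad\gamma_\xi(x)=\exp(x_1X_1)\cdots\exp(x_dX_d),
\]
is a bijection $\exp\mathfrak h_\xi\times\R^d\to G$. This map and its inverse are polynomial, with coefficients in $\R[\Sigma][1/s]$. Since $Z\in\mathfrak h_\xi$, we may assume $\xi(X_j)=0$. For $g=h\gamma_\xi(x)$ and $\tau>0$, put
\[
\psi_\xi(g)=\xi(\log h),\qquad x_\xi(g)=x,\qquad
\varphi_{\tau,\xi}=\exp\big(i\tau\psi_\xi-\tau|x_\xi|^2\big).
\]
Then $d\psi_\xi(e)=\xi$, and $\psi_\xi(hg)=\psi_\xi(h)+\psi_\xi(g)$ for $h\in\exp\mathfrak h_\xi$. Let $J$ be the right ideal of those $a$ for which $\varphi_{\tau,\xi}\,a=0$ for all $\tau>0$ and $\xi\in\Sigma_0$.

(i) For $X\in\g$, the functions $X\psi_\xi$ and $Xx_\xi$ are left-invariant under $\exp\mathfrak h_\xi$, hence are polynomials in $x_\xi$. By induction, if $a$ has order at most $m$, then
\[
\varphi_{\tau,\xi}\,a=s(\xi)^{-Cm}\,p_a(\tau,\xi,x_\xi)\,\varphi_{\tau,\xi},
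\]
where $C$ is a fixed integer and $p_a$ is a polynomial of degree $O(m)$ in $1+(n-2d-1)+d=n-d$ variables. The operators of order at most $m$ therefore span a space of dimension $O(m^{n-d})$ modulo $J$.

(ii) Fix $\xi_1\in\Sigma_0$ and a test function $\rho(\tau,\xi,y)\geq0$ which is positive at $(1,\xi_1,0)$ and is supported near that point. For $\lambda\geq1$, the function
\[
I_\lambda(g)=\int\varphi_{\lambda\tau,\xi}\big(\gamma_\xi(y)g\big)\,e^{-\lambda\tau|y|^2}\rho\,d\tau\,d\xi\,dy
\]
is annihilated by $J$, because $\A$ commutes with left translations. The integrand is $e^{i\lambda\Psi}\rho$, where
\[
\re\Psi=\tau\psi_\xi(\gamma_\xi(y)g),\qquad
\im\Psi=\tau\big(|x_\xi(\gamma_\xi(y)g)|^2+|y|^2\big).
\]
At a point where $\im\Psi=0$ and $d_{\tau,\xi,y}\Psi=0$, we have $y=0$, and $g$ is a zero of
\[
\Theta_{\tau,\xi}(g)=\big(x_\xi(g),\ d_{\tau,\xi,y}\re\Psi|_{y=0}\big)\in\R^n.
\]
Since $\re\Psi$ vanishes identically for $g=e$, we have $\Theta_{\tau,\xi}(e)=0$.

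Let $Y\in\g$ lie in the kernel of $d\Theta_{\tau,\xi}(e)$. The first component gives $Y\in\mathfrak h_\xi$. The derivative of $\re\Psi$ along $Y$ at $g=e$, $y=0$ is $\tau\xi(Y)$, so the components in $(\tau,\xi)$ give $Y\in\Sigma^\perp$. The components in $y$ give
\[
0=(X_jY\psi_\xi)(e)=\xi([X_j,Y])+(YX_j\psi_\xi)(e)=\xi([X_j,Y]),
\]
since $X_j\psi_\xi$ is constant on $\exp\mathfrak h_\xi$. Thus $Y\in\g_\xi$, and $Y=0$ by (\ref{transverse}).

By the inverse function theorem, if the support of $\rho$ is small enough, there is a neighborhood $\omega$ of $e$ such that $|d_{\tau,\xi,y}\Psi|^2+\im\Psi>0$ on that support for all $g\in\omega\setminus\{e\}$. By nonstationary phase (\cite{Hor}, Theorem 7.7.1), $I_\lambda$ and its derivatives are $O(\lambda^{-N})$ for every $N$, locally uniformly on $\omega\setminus\{e\}$. Take $\chi\in\D(\omega)$ equal to $1$ near $e$, with support $\Gamma$ as small as required, and put $v_\lambda=\chi I_\lambda$. For all $k,N\geq0$,
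\[
\|v_\lambda b_j\|_k=O(\lambda^{-N}),\qquad\|v_\lambda\|_k=O(\lambda^k),\qquad
v_\lambda(e)=\int e^{-2\lambda\tau|y|^2}\rho\geq c\lambda^{-d/2}.
\]
The inequality $|v(e)|^2\leq C\|v\|_{-k}\|v\|_{2n+k}$ now gives $\|v_\lambda\|_{-k}\geq c_k\lambda^{-d-2n-k}$ with $c_k>0$. We can therefore take for $u_\nu$ a multiple of $v_\lambda$ with $\lambda$ large.
\end{proof}

\begin{lemma}\label{lower}
Let $\Omega\subset G$ be open and nonempty. Then $\D'(\Omega)$ and $\E(\Omega)$ have injective dimension at least $d$, and $\D(\Omega)$ and $\E'(\Omega)$ have flat dimension at least $d-1$.
\end{lemma}

\begin{proof}
We may assume $d\geq1$ and $e\in\Omega$. Take $J$, $\Gamma\subset\Omega$ and $u_\nu$ from Lemma \ref{modes}, and put $P_1=(b_1,\dots,b_l)$. Then $u_\nu P_1\to0$ in $\D_\Gamma^{1\times l}$. The sequence $(u_\nu)$ is unbounded in every Sobolev space, hence weakly unbounded in $\E'(\Omega)$ by the Banach--Steinhaus theorem.

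Dualize a resolution of $\A/J$ by finitely generated free modules which starts with $P_1$. By Lemma \ref{known}(v), we obtain an exact sequence of left modules
\[
0\longrightarrow\A\overset{\bullet P_1}{\longrightarrow}\A^{1\times l_1}\overset{\bullet P_2}{\longrightarrow}\cdots\overset{\bullet P_d}{\longrightarrow}\A^{1\times l_d}\longrightarrow M\longrightarrow0,
\]
where $l_1=l$, $\bullet P$ is right multiplication by $P$, and $M$ is the last cokernel.

Suppose that $\Ext^d(M,-)$ vanishes on $\D'(\Omega)$ or on $\E(\Omega)$. Then every $f\in\E(\Omega)$ is a sum $\sum b_jf_j$ with $f_j\in\D'(\Omega)$, and $\langle u_\nu,f\rangle=\sum\langle u_\nu b_j,f_j\rangle\to0$. This is a contradiction.

Now let $d\geq2$, let $F=\D(\Omega)$ or $\E'(\Omega)$, and suppose $\fd F\leq d-2$. Then $\Tor_d(F,M)=\Tor_{d-1}(F,M)=0$. Each element $z$ of the Fr\'echet space $\{z\in\D_\Gamma^{1\times l}:zP_2=0\}$ is therefore $uP_1$ for a unique $u\in F$. The map $z\mapsto u$ has closed graph and takes its values in an $(\mathcal{LF})$ space, so it is continuous. Hence $u_\nu\to0$ in $F$, again a contradiction.
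\end{proof}

We turn to the upper bounds.

\begin{lemma}\label{steptwo}
If $\g$ is nonabelian of step two, then $\id E'\leq d$ and $\fd E\leq d-1$.
\end{lemma}

\begin{proof}
In exponential coordinates, $\A_0$ is the symmetric algebra $S(\g_\C)$, and $X\in\g\subset\A$ acts as $\partial_X+\frac12\partial_{[x,X]}$. Write $\g=\mathfrak v\oplus[\g,\g]$. The ring $R=S([\g,\g]_\C)$ is a central subring of both $\A$ and $\A_0$, and both are free over it. By Lemma \ref{known}(i), $E$ is flat and $E'$ is injective over $R$.

Let $\p\subset R$ be a prime with residue field $K$. The bracket induces an alternating $K$-valued form on $\mathfrak v\otimes_\R K$, of rank $2r\leq2d$. Let $N$ be its radical, let $w_1,\dots,w_{2r}\in\mathfrak v$ span a complement of $N$, and put $R_1=S_K(N)$. Then
\[
\A(\p)=\W_r(K)\otimes_KR_1,\qquad\A_0(\p)=R_1[w_1,\dots,w_{2r}].
\]
For $X\in N$, the term $\partial_{[x,X]}$ acts as zero on $E(\p)$ and $E'(\p)$. Hence the two actions of $R_1$ coincide. Over $\A_0(\p)$, and so over $R_1$, the module $E(\p)$ is flat and $E'(\p)$ is injective. Here we use that injectivity over a commutative Noetherian ring is preserved by localization.

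We may thus apply Lemma \ref{fibre}(2) twice, first to $R$ and then to $R_1$. At a prime of $R_1$ with residue field $L$, the resulting ring is $\W_r(L)$. Lemma \ref{known}(iv) gives $\id E'\leq d$. To obtain $\fd E\leq d-1$, it suffices to show that the resulting module
\[
E_L=E\otimes_{\A_0}L[w_1,\dots,w_{2r}]
\]
is torsion-free over $\W_r(L)$ when $r\geq1$.

The ring $L[w_1,\dots,w_{2r}]$ is a localization of $\A_0/J$ for a prime $J$. By Lemma \ref{known}(ii), $E_L$ embeds in the meromorphic functions on $V(J)\subset\g_\C^*$. For $X\in\g$ we have
\begin{equation}\label{action}
\widehat{uX}=\zeta(X)\hat u+\tfrac12D_X\hat u,
\end{equation}
where $D_X$ is differentiation in the direction $\zeta([\cdot,X])$. This derivation annihilates $R$ and $R_1$, so it preserves $J$ and annihilates $L$. Consequently $V(J)$ is a union of affine spaces $O_\zeta=\zeta+\zeta([\cdot,\g_\C])$, along which the elements of $L$ are constant. On each $O_\zeta$, the vector fields $D_X$ are constant.

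Suppose $uQ=0$ in $E_L$, where $Q\neq0$ has degree $k$ in the $w_j$. After multiplication by a scalar, $u$ comes from $E$. For generic $\zeta\in V(J)$, the $w_j$ define affine coordinates $z_j$ on $O_\zeta$, the coefficients of $Q$ are defined at $\zeta$, and its leading form specializes to a nonzero form $q(z)$ of degree $k$. By (\ref{action}), the function $h=\hat u|_{O_\zeta}$ satisfies an equation
\[
qh=\sum_{|\alpha|\leq k}q_\alpha\,\partial^\alpha h,\qquad\deg q_\alpha<k.
\]
After a linear change of coordinates, $q$ has no zero on the torus $|z_1|=\dots=|z_{2r}|=1$: make the coefficient of $z_1^k$ nonzero, then rescale the other variables. Let $m(t)$ be the maximum of $|h|$ on the polydisc of radius $t$. The maximum principle and Cauchy's inequalities give
\[
t^km(t)\leq Ct^{k-1}m(t+1)\qquad(t\geq1).
\]
If $h\neq0$, this makes $m(t)$ grow faster than any exponential. But $h$ is of exponential type, so $h=0$. Thus $\hat u$ vanishes on $V(J)$, and $u=0$ in $E_L$.
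\end{proof}

Consider next a complex nilpotent Lie algebra $\mathfrak e=\mathfrak a\oplus\C X$, where $\mathfrak a$ is an abelian ideal. Then $U(\mathfrak e)=S(\mathfrak a)[X;\delta]$ with $\delta=\operatorname{ad}X$. Write the points of its simply connected group as $\exp(a)\exp(tX)$. In these coordinates $X$ acts as $\partial_t$, and $p\in S(\mathfrak a)$ acts as $(e^{t\delta}p)(\partial_a)$. Let $u$ be an analytic functional on this group, i.e., a continuous linear form on its entire functions. For $\mu\in\mathfrak a^*$, define an analytic functional $u_\mu$ on $\C$ by
\[
\langle u_\mu,h\rangle=\langle u,e^{\mu(a)}h(t)\rangle .
\]

\begin{lemma}\label{unique}
Let $\p\subset S(\mathfrak a)$ be a $\delta$-stable prime and $Q\in U(\mathfrak e)\setminus\p U(\mathfrak e)$. If $(uQ)_\mu=0$ for all $\mu\in V(\p)$, then $u_\mu=0$ for all $\mu\in V(\p)$.
\end{lemma}

\begin{proof}
We may assume $Q=\sum_{j\leq m}Q_jX^j$ with $Q_m\notin\p$. Then $(uQ)_\mu=u_\mu Q_\mu$, where $Q_\mu=\sum Q_j(\mu\circ e^{t\delta})\partial_t^j$. There is a $T$ such that every $u_\mu$ is continuous for uniform convergence on $|t|\leq T$.

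Consider the points $\mu\in V(\p)$ for which $Q_m(\mu\circ e^{t\delta})\neq0$ whenever $|t|\leq T+1$. They form an open set. This set is nonempty: if $Q_m(\mu_0)\neq0$, the polynomial $t\mapsto Q_m(\mu_0\circ e^{t\delta})$ has finitely many zeros, and one can take $\mu=\mu_0\circ e^{t_0\delta}$ with $t_0$ large. For these $\mu$, the operator $Q_\mu$ is surjective on the holomorphic functions on $|t|<T+1$, so $u_\mu=0$. Since $u_\mu$ depends holomorphically on $\mu$ and $V(\p)$ is irreducible, the lemma follows.
\end{proof}

\begin{lemma}\label{codimone}
If $\g$ has an abelian ideal of codimension $1$, then $E$ is flat.
\end{lemma}

\begin{proof}
Use the above notation with $\mathfrak e=\g_\C$ and $X\in\g$, and put $R=S(\mathfrak a)$. In the coordinates $\exp(tX)\exp(a)$, the ring $R$ acts with constant coefficients, so $E$ is flat over $R$.

Suppose that $E$ is not flat over $\A$, and take $M$ and $i>0$ as in Lemma \ref{fibre}(1). The annihilator $\p$ of $M$ in $R$ is $\delta$-stable. Let $\Delta$ be the set of nonzero elements of $R/\p$ annihilated by $\delta$. They are injective endomorphisms of $M$, so $\Delta$ is multiplicative. If $a,b\in R/\p$ are nonzero, then $\delta^ja,\delta^kb\in\Delta$ for some $j,k$, and $\delta^{j+k}(ab)=\binom{j+k}{j}\delta^ja\,\delta^kb\neq0$. Hence $\p$ is prime.

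Let $K$ be the field of fractions of $\Delta\cup\{0\}$, and put $B=\Delta^{-1}(\A/\p\A)$. If $\delta=0$ on $R/\p$, then $B=K[X]$. Otherwise $\Delta^{-1}(R/\p)$ contains an element $y$ with $\delta y=1$. It then equals $K[y]$, since $\delta$ is locally nilpotent, and $B=\W_1(K)$. In both cases $B$ has global dimension $1$.

Return to the coordinates $\exp(a)\exp(tX)$. Since $\p$ is $\delta$-stable, the operators $(e^{t\delta}p)(\partial_a)$ and $p(\partial_a)$, $p\in\p$, span the same $\C[t]$-module. By Lemma \ref{known}(ii), $E\p$ therefore consists of the $u$ with $u_\mu=0$ on $V(\p)$. Lemma \ref{unique} shows that $\Delta^{-1}(E/E\p)$ is torsion-free over $B$, hence flat. But, as in Lemma \ref{fibre}(2), the nonzero group $\Tor_i^\A(E,M)$ embeds in $\Tor_i^B(\Delta^{-1}(E/E\p),\Delta^{-1}M)$. This is a contradiction.
\end{proof}

In the last case that we need, $\A$ has a central element with variable coefficients. We conjugate it to an operator with constant coefficients, by a factor which depends on the central frequency but preserves $E$-growth.

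\begin{lemma}\label{five}
Let $\g$ have a basis $X_1,\dots,X_n$ $(n\geq5)$ whose nonzero brackets are
\[
[X_1,X_2]=X_3,\qquad[X_1,X_3]=X_4,\qquad[X_2,X_3]=X_5.
\]
Then $E$ is flat.
\end{lemma}

\begin{proof}
Use exponential coordinates, and put $w=x_1\partial_4+x_2\partial_5$. The Campbell--Hausdorff formula gives $X_j=\partial_j$ for $j\geq4$, and
\begin{align*}
X_1&=\partial_1-\tfrac12x_2\partial_3-\tfrac12x_3\partial_4-\tfrac1{12}x_2w,\\
X_2&=\partial_2+\tfrac12x_1\partial_3-\tfrac12x_3\partial_5+\tfrac1{12}x_1w,\qquad X_3=\partial_3+\tfrac12w.
\end{align*}
The element $c=X_3^2+2(X_5X_1-X_4X_2)$ is central in $\A$, and
\begin{equation}\label{casimir}
c=c_0(\partial)+\tfrac1{12}w^2,\qquad c_0(\zeta)=\zeta_3^2+2(\zeta_5\zeta_1-\zeta_4\zeta_2).
\end{equation}

\emph{Step 1: reduction.} Let $\z$ be the center of $\g$ and $R=S(\z_\C)=\C[X_4,\dots,X_n]$. As $E$ is flat over $R$, it suffices by Lemma \ref{fibre}(2) to prove that each $E(\p)$ is flat over $B=\A(\p)$. If $X_4,X_5\in\p$, then $B$ and $E(\p)$ are the same as for the algebra whose only nonzero bracket is $[X_1,X_2]=X_3$, and Lemma \ref{steptwo} applies. By symmetry we may therefore assume $X_5\notin\p$. Then $B=\W_1(K)[c]$, where $K$ is the residue field of $\p$ and $\W_1(K)$ is generated by $X_2$ and $X_3$.

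We claim that, for $f\in K[c]$ zero or irreducible, $E(\p)/E(\p)f$ is torsion-free over $B/fB$. The claim implies that $E(\p)$ is flat over $K[c]$, and that its fibers over $K[c]$ are torsion-free, hence flat, modules over first Weyl algebras. A second application of Lemma \ref{fibre}(2) then finishes the proof.

To prove the claim, clear denominators. We have $f\in R[c]$, either zero or with leading coefficient $f_0\notin\p$. We have also a polynomial $Q$ in $X_3,X_2$ with coefficients in $R[c]$, nonzero in $B/fB$, and an element $u\in E$ such that
\begin{equation}\label{torsion}
uQ\in Ef+E\p.
\end{equation}
We must show that the image of $u$ lies in $E(\p)f$.

For $\lambda=(\lambda_4,\dots,\lambda_n)\in V(\p)$, let $u_\lambda\in\E'(\R^3)$ be the Laplace transform of $u$ in the central variables. For operators, the subscript $\lambda$ means that $\partial_j$ is replaced by $\lambda_j$ for $j\geq4$. We restrict $\lambda$ to a smooth, dense, Zariski open set $\Lambda\subset V(\p)$ on which $\lambda_5\neq0$ and the following holds.
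\begin{itemize}
\item If $f\neq0$, then $f_0(\lambda)\neq0$, the roots $z$ of $f_\lambda$ are simple, and $Q_\lambda$ is nonzero modulo $c-z$ for each of them. This can be arranged because some coefficient of $Q$ is prime to $f$ in $K[c]$.
\item If $f=0$, then $Q_\lambda$ is nonzero modulo $c-z$ for all but finitely many $z\in\C$.
\end{itemize}
In the next step, $z$ is one of the values just described.

\emph{Step 2: division for fixed $\lambda$.} The algebra $\mathfrak e=\g_\C/\ker(\lambda|_{\z_\C})$ has an abelian ideal $\mathfrak a$ of codimension $1$, spanned by $Y=\lambda_5X_1-\lambda_4X_2$, $X_3$ and $X_5$. The ideal
\[
\p'=(X_5-\lambda_5,\ X_3^2+2Y-z)\subset S(\mathfrak a)
\]
is prime and stable under $\operatorname{ad}X_2$. Regard $u$ as an analytic functional on the group of $\mathfrak e$. For $\mu\in V(\p')$, the functions $e^{\mu(a)}h(t)$ are annihilated by $\p$ and by $f$. By (\ref{torsion}) and Lemma \ref{unique}, $u_\mu=0$ on $V(\p')$.

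Restrict $u$ to the entire functions on which $\z$ acts by $\lambda$. In the coordinates $(a,t)$, the operator $c-z$ acts on them with constant coefficients and with symbol $\mu(X_3)^2+2\mu(Y)-z$. We have just seen that this symbol divides the Laplace transform of $u$. The quotient is of exponential type by Lemma \ref{known}(iii), so it is the transform of an analytic functional. It follows that $u$ annihilates every entire function on which $\z$ acts by $\lambda$ and $c$ acts by $z$.

Now put
\[
\Phi_\lambda(x)=\frac{(\lambda_4x_1+\lambda_5x_2)^2\,(\bar\lambda_5x_1-\bar\lambda_4x_2)}{24\,(|\lambda_4|^2+|\lambda_5|^2)}.
\]
Then $2(\lambda_5\partial_1-\lambda_4\partial_2)\Phi_\lambda=w_\lambda^2/12$, and (\ref{casimir}) yields
\begin{equation}\label{gauge}
c_\lambda\,e^{-\Phi_\lambda}=e^{-\Phi_\lambda}\,c_0(\partial_1,\partial_2,\partial_3,\lambda).
\end{equation}
Hence the Laplace transform of $u_\lambda e^{-\Phi_\lambda}$, a function of $\zeta'\in\C^3$, vanishes where $c_0(\zeta',\lambda)=z$. If $f=0$, this gives $u_\lambda=0$ on $\Lambda$, so $u\in E\p$ and we are done. If $f\neq0$, the transform is divisible by $f_\lambda(c_0(\zeta',\lambda))/f_0(\lambda)$, a polynomial which is monic in $\zeta_3$ and has nonzero gradient on its zero set. By Lemma \ref{known}(iii) and the Paley--Wiener--Schwartz theorem, there is a unique $v_\lambda\in\E'(\R^3)$ with
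\begin{equation}\label{division}
v_\lambda\,f_\lambda(c_\lambda)=f_0(\lambda)\,u_\lambda,
\end{equation}
and all the $v_\lambda$ are supported in one ball.

\emph{Step 3: dependence on $\lambda$.} The coefficients of $\Phi_\lambda$ are smooth and positively homogeneous of degree $1$ in $(\lambda_4,\lambda_5)\in\C^2\setminus\{0\}$, hence Lipschitz. They are purely imaginary when $\lambda_4$ and $\lambda_5$ are. On a fixed ball we thus have $|\re\Phi_\lambda|\leq C|\re\lambda|$, and
\[
\|e^{\pm\Phi_\lambda}\|_{C^k}\leq C_k(1+|\lambda|)^ke^{C|\re\lambda|},
\]
with $C$ independent of $k$. For a family of distributions $g_\lambda$ supported in a fixed ball, $E$-growth of $\hat g_\lambda(\zeta')$ in $(\zeta',\lambda)$ is equivalent to the existence of a $T$ such that
\[
\|g_\lambda\|_{-N}=O\big((1+|\lambda|)^Ne^{T|\re\lambda|}\big)
\]
for some, respectively every, $N\in\mathbb Z$. This condition is preserved under multiplication by $e^{\pm\Phi_\lambda}$. By Lemma \ref{known}(iii), it is also preserved by the division of Step 2. So $F(\zeta',\lambda)=\hat v_\lambda(\zeta')$ has $E$-growth on $\C^3\times\Lambda$.

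To see that $F$ is holomorphic, note that (\ref{gauge}) also holds for $\Phi'_\lambda=w_\lambda^2x_1/(24\lambda_5)$, which is holomorphic in $\lambda$. By (\ref{division}), the transform of $v_\lambda e^{-\Phi'_\lambda}$ is meromorphic on $\C^3\times\Lambda$. It is locally bounded, hence holomorphic. The family $v_\lambda e^{-\Phi'_\lambda}$, which is locally bounded in $\E'(\R^3)$, is therefore holomorphic in $\lambda$, and so is $v_\lambda$.

By its growth, $F$ is bounded near every point of $\C^3\times V(\p)$, so it is holomorphic on the normalization of this variety. Let $s\in R\setminus\p$ represent an element of the conductor of the normalization of $R/\p$. Then $sF$ is holomorphic on $\C^3\times V(\p)$. By Lemma \ref{known}(ii), it is the restriction of $\hat v$ for some $v\in E$, and (\ref{division}) gives $vf-usf_0\in E\p$. Since $sf_0$ is invertible in $K$, the claim is proved.
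\end{proof}

\begin{theorem}\label{main}
Let $G$ be a simply connected nilpotent Lie group whose coadjoint orbits have largest dimension $2d$, and let $(E,E')$ be $(\D(G),\D'(G))$ or $(\E'(G),\E(G))$.\newline
(1) One has $\id E'\geq d$ and $\fd E\geq d-1$. The same bounds hold on every nonempty open subset of $G$.\newline
(2) Assume that $\g$ is nonabelian, and that it is of step two or has an abelian subalgebra of codimension $d$. Then
\[
\id E'=d\qquad\text{and}\qquad\fd E=d-1.
\]
(3) The module $E$ is flat if and only if $d\leq1$. The module $E'$ is injective if and only if $d=0$.
\end{theorem}

\begin{proof}
(1) This is Lemma \ref{lower}.

(2) In step two, use (1) and Lemma \ref{steptwo}. In the other case, extend the abelian subalgebra $\g_0$ to a chain $\g_0\subset\g_1\subset\dots\subset\g_d=\g$, in which each term is an ideal of codimension $1$ in the next. As a space with a right action of $G_j=\exp\g_j$, the group $G$ is $\R^{d-j}\times G_j$, and the enveloping algebra of this product is free over $U(\g_{j,\C})$. So $E'$ is injective over $U(\g_{0,\C})$ by Lemma \ref{known}(i), and $E$ is flat over $U(\g_{1,\C})$ by Lemma \ref{codimone}. Lemma \ref{known}(vi) gives $\id E'\leq d$ and $\fd E\leq d-1$.

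(3) The conditions are necessary by (1), and the case $d=0$ is Lemma \ref{known}(i). The Lie algebras with $d=1$ were classified by Arnal, Cahen and Ludwig \cite{ACL}; in the nilpotent case the argument is short. The forms $\xi([\cdot,\cdot])$ make up a vector space of decomposable $2$-forms. Such a space either has a common linear factor $\alpha$, or equals $\Lambda^2H$ for a three-dimensional subspace $H\subset\g^*$.

In the first case, $\ker\alpha$ is an abelian subalgebra of codimension $1$. It is an ideal because $\g$ is nilpotent, and Lemma \ref{codimone} applies. In the second case, the center $\z$ has codimension $3$ and $[\g,\g]$ has dimension $3$. If $\g/\z$ is abelian, Lemma \ref{steptwo} applies. Otherwise $\g/\z$ is the Heisenberg algebra, with a basis given by $X_1$, $X_2$ and $X_3=[X_1,X_2]$. The vectors $[X_1,X_3]$ and $[X_2,X_3]$ are central, and they are independent because they span $[\g,\g]$ together with $X_3$. Lemma \ref{five} applies.
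\end{proof}

\section{Concluding remarks}

For a pair which is $(\mathcal K)$, the proof of (\cite{Bou}, Theorem 11(2)), carried out in higher degrees of a free resolution, gives $\id E'\leq\fd E+1$. Theorem \ref{main} shows that this cannot be improved for any finite value $p$ of $\fd E$, even for the pair $(\E',\E)$: on the Heisenberg group of dimension $2p+3$ the two dimensions are $p$ and $p+1$. The same gap occurs in every step $\geq2$, on the triangular groups of Example \ref{ex}.

When $d=1$, flatness has a concrete meaning. Every compactly supported solution of a homogeneous left-invariant system is obtained by applying the syzygies of that system to compactly supported potentials. On the same groups, some inhomogeneous equations have no solution. Compactness of the supports matters here: on a Heisenberg group the Schwartz space has torsion over $\A$ (see \cite{LMM}), and so is not flat.

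We have not proved that the bounds of Theorem \ref{main}(1) are attained on every nonabelian nilpotent group. For $d=1$, Theorem \ref{main}(3) and Bourl\`es' theorem show that they are attained by $\D$, $\E'$ and $\E$, which leaves only $\D'$ on the groups of Lemma \ref{five}. For $d\geq2$, we leave the question open outside the two classes of Theorem \ref{main}(2).

\begin{thebibliography}{99}

\bibitem{AFN} A. Andreotti, G. Fredricks and M. Nacinovich, ``On the absence of Poincar\'e lemma in tangential Cauchy--Riemann complexes'', \emph{Ann. Scuola Norm. Sup. Pisa} (4), 8, 365--404, 1981.

\bibitem{ACL} D. Arnal, M. Cahen and J. Ludwig, ``Lie groups whose coadjoint orbits are of dimension smaller or equal to two'', \emph{Lett. Math. Phys.}, 33, 183--186, 1995.

\bibitem{Bjo} J.-E. Bj\"ork, \emph{Rings of Differential Operators}, North-Holland, 1979.

\bibitem{Bou} H. Bourl\`es, ``Injectivity and flatness of semitopological modules'', arXiv:1107.1639, 2011.

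\bibitem{CeR} A. Cerezo and F. Rouvi\`ere, ``R\'esolubilit\'e locale d'un op\'erateur diff\'erentiel invariant du premier ordre'', \emph{Ann. Sci. \'Ecole Norm. Sup.} (4), 4, 21--30, 1971.

\bibitem{CG} L. Corwin and F. P. Greenleaf, \emph{Representations of Nilpotent Lie Groups and Their Applications, Part 1}, Cambridge University Press, 1990.

\bibitem{CoR} L. Corwin and L. P. Rothschild, ``Necessary conditions for local solvability of homogeneous left invariant differential operators on nilpotent Lie groups'', \emph{Acta Math.}, 147, 265--288, 1981.

\bibitem{Ehr} L. Ehrenpreis, \emph{Fourier Analysis in Several Complex Variables}, Wiley, 1970.

\bibitem{Hor60} L. H\"ormander, ``Differential equations without solutions'', \emph{Math. Ann.}, 140, 169--173, 1960.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

\bibitem{Lew} H. Lewy, ``An example of a smooth linear partial differential equation without solution'', \emph{Ann. of Math.}, 66, 155--158, 1957.

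\bibitem{LMM} J. Ludwig, C. Masse and C. Molitor-Braun, ``Le probl\`eme des diviseurs de z\'ero pour les groupes de Lie nilpotents'', \emph{C. R. Acad. Sci. Paris, Ser. I}, 342, 399--404, 2006.

\bibitem{MR} J. C. McConnell and J. C. Robson, \emph{Noncommutative Noetherian Rings}, Wiley, 1987.

\bibitem{Pal} V. P. Palamodov, \emph{Linear Differential Operators with Constant Coefficients}, Springer, 1970.

\bibitem{Pir} A. Yu. Pirkovskii, ``Stably flat completions of universal enveloping algebras'', arXiv:math/0311492, 2003.

\bibitem{Sha} S. Shankar, ``On the dual of a flat module in TOP'', \emph{Linear Algebra Appl.}, 433, 1077--1081, 2010.

\end{thebibliography}

\end{document}
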